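# Quasiconcavity and existence in vector problems of the calculus of variations without convexity

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give local sufficient conditions for existence in problems of the calculus of variations for curves in $R^n$, with a lower semicontinuous Lagrangian that is superlinear but not convex in the velocity. They contain three scalar theorems of Smirnov. For a real analytic function $f$ bounded below on $R^n$ we obtain an exact criterion: the integral of $f(x)+g(\dot x)$ attains its minimum for every continuous superlinear $g$, every interval and all boundary values if and only if $f$ is quasiconcave.

Mathematics Subject Classification number: 49J05

## 1 Introduction

We study the problem

$$J(x)=\int_a^b L(t,x(t),\dot x(t))\,dt\to\inf,\qquad x(a)=A,\quad x(b)=B,\tag{1}$$

over absolutely continuous functions $x:[a,b]\to R^n$, where $L$ need not be convex in $\dot x$.

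Our method splits a solution of the convexified problem into two. Its graph $z(t)=(t,x(t))$ is written as the midpoint of two curves $z+h$ and $z-h$, which share out its velocities and run on different clocks. At each instant the larger share goes to the curve in the cheaper position. This rule is odd in $h$, so the Borsuk–Ulam theorem gives a nontrivial splitting with the correct endpoints. Both curves are then optimal, and one is longer than $z$ by a definite amount. Baire's theorem shows that a typical solution of the convexified problem cannot be split in this way, and hence solves (1).

Smirnov [20] considered $n=1$ and autonomous $L\in C^2$. He assumed that the Hamiltonian has at most two maximizers, both nondegenerate, and proved existence in three cases:

- under a first-order condition on pairs of maximizers;
- for $L=f(x)+g(\dot x)$, if $f''<0$ at the critical points of $f$;
- for $L=f(x)g(\dot x)$, under the same condition on $f$ and a further condition on $g$.

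The scalar case has a large literature. See [2, 18] for regular nonautonomous Lagrangians, and [4, 10, 12] for autonomous ones, where the conditions of Celada and Perrotta [4] are essentially sharp. For $n>1$ the closest result is the theorem of Cellina and Colombo [6], in which $L=f(t,x)+g(t,\dot x)$ and $f$ is concave in $x$. Its extensions to differential inclusions [3] and to noncoercive problems [9] keep a concavity assumption. Raymond [19] obtained other existence results for vector problems, without the additive structure.

Theorem 1 below contains all three theorems of [20]. It holds in every dimension, allows dependence on $t$, and assumes nothing about the number or nondegeneracy of the maximizers. Theorem 2 replaces concavity of $f$ by quasiconcavity, provided that $f$ is real analytic, or is locally Lipschitz with no critical points other than maxima. It applies to sums, products and more general compositions, and it includes the autonomous case of [6]. Thus it unifies two results that were noted in [20] to be incomparable. Theorem 3 shows that, for analytic or Morse potentials with positive infimum, quasiconcavity is also necessary if existence is required for all $g$ and all data.

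We do not claim to contain the nonautonomous case of [6] or the results of [2, 4, 10, 12, 18, 19]. Whether quasiconcavity suffices for a smooth $f$ with an arbitrary critical set is left open.

Several ingredients are borrowed. Time is treated as a state variable, as in [20]. Condition (T) below is the vector form of Smirnov's first-order condition. It expresses the failure of Goh's necessary condition [13], and Lemma 3 adapts the usual index proof of that condition [1, Chapter 20]. The Baire category method goes back to Cellina [5]; see also [3], and [16] for the use of continuity points. Hobby and Rice [14] used the Borsuk–Ulam theorem to meet finitely many integral constraints. To our knowledge, condition (W), the splitting with two clocks, and the resulting Theorems 2 and 3 in $R^n$ are new.

We write $z=(t,x)\in R^{1+n}$, and $\hat v=(1,v)$ for $v\in R^n$. The Lebesgue measure of $E$ is $|E|$, and $\partial f$ is Clarke's generalized gradient [7]. A function $f$ is *quasiconcave* if all sets $\{f\ge s\}$ are convex. A function $g$ is *superlinear* if $g(v)/|v|\to+\infty$ as $|v|\to\infty$. A *solution* is a minimizer with finite cost.

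## 2 Main results and examples

Our standing assumption is the following.

**(G)** The function $L:R^{1+n}\times R^n\to R\cup\{+\infty\}$ is lower semicontinuous, and $L(z,v)/|v|\to+\infty$ as $|v|\to\infty$, uniformly for $z$ in bounded sets.

The convex envelope of $L$ in the velocity is

$$\bar L(z,u)=\inf\Big\{\sum_{i=0}^n\lambda_iL(z,v_i)\ \Big|\ \lambda_i\ge0,\ \sum_{i=0}^n\lambda_i=1,\ \sum_{i=0}^n\lambda_iv_i=u\Big\},\tag{2}$$

where $0\cdot\infty=0$. Replacing $L$ by $\bar L$ in (1) gives the *convexified problem*, with functional $\bar J$. Let $S$ be its set of solutions, with the uniform metric, and put

$$S_0=\{x\in S\mid J(x)=\bar J(x)\}.$$

Since $\bar J\le J$, every element of $S_0$ solves (1).

A finite set $V\subset R^n$ is a *contact set at $z$* if there are weights $\lambda_v>0$ with sum $1$ such that

$$\sum_{v\in V}\lambda_vL(z,v)=\bar L\Big(z,\sum_{v\in V}\lambda_vv\Big)<+\infty.$$

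We introduce two conditions on an open set $U\subset R^{1+n}$.

**(T)** The function $L$ is finite and continuous on $U\times R^n$, and so is $\nabla_zL$. For every $z\in U$ and every contact set $\{u,v\}$ at $z$ with $u\ne v$,

$$\nabla_zL(z,u)\cdot\hat v\ne\nabla_zL(z,v)\cdot\hat u.\tag{3}$$

**(W)** For every $z\in U$ and every contact set $V$ at $z$ there is $\delta>0$ with the following property. Whenever $z\pm h\in U$, the set of weights $\rho\in(0,1)$ satisfying

$$\rho L(z+h,v)+(1-\rho)L(z-h,v)\le L(z,v)\quad\text{for all }v\in V\tag{4}$$

contains an interval of length $\delta$.

The interval in (W) may depend on $h$ and need not contain $1/2$.

**Theorem 1** *Suppose that*

1. *$L$ satisfies (G);*
2. *each point of $[a,b]\times R^n$ has an open neighbourhood on which (T) or (W) holds.*

*Then $S$ is complete, and $S_0$ is residual, hence dense, in $S$. In particular, problem (1) has a solution whenever the convexified problem has one. This is the case if $J$ is finite at some admissible function and*

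$$L(t,x,v)\ge\phi(|v|)-C|x|,\qquad t\in[a,b],\tag{5}$$

*where $C$ is a constant and $\phi$ is superlinear and bounded below.*

The next theorem gives a large class of Lagrangians satisfying (W).

**Theorem 2** *Suppose that*

1. *$L(z,v)=\Lambda(f(z),v)$ satisfies (G), where $f:R^{1+n}\to R$ is quasiconcave;*
2. *either (a) $f$ is locally Lipschitz and $0\in\partial f(z)$ only at points of global maximum, or (b) $f$ is real analytic;*
3. *for each $v$, the function $\Lambda(\cdot,v)$ on the interval $f(R^{1+n})$ is either constant (possibly $+\infty$), or finite, increasing and bi-Lipschitz on compact subintervals.*

*Then (W) holds on every open ball, so the conclusions of Theorem 1 hold.*

Assumption 3 covers $L=f(t,x)+g(v)$. It also covers $L=f(t,x)g(v)$ with $f>0$ and $g\ge0$. Every concave $f$ satisfies 2(a).

**Theorem 3** *Let $f:R^n\to R$ satisfy $\inf f>0$. Suppose that $f$ is real analytic, or is of class $C^2$ with no degenerate critical points. Then the following are equivalent:*

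1. *$f$ is quasiconcave;*
2. *problem (1) with $L=f(x)+g(v)$ has a solution for every continuous superlinear $g:R^n\to[1,\infty)$ and all $a<b$, $A$, $B$;*
3. *the same holds with $L=f(x)g(v)$.*

*The implications $2\Rightarrow1$ and $3\Rightarrow1$ also hold for every locally Lipschitz $f$ with $\inf f>0$ that is not constant on any ball.*

In statement 2 the bounds $\inf f>0$ and $g\ge1$ are only normalizations of functions bounded below.

Let us first recover the theorems of [20]. There $n=1$, $L$ is autonomous and positive, and (G) and (5) hold. If $\{u,v\}$ is a contact set at $x$, some affine function $w\mapsto p+qw$ lies below $L(x,\cdot)$ and touches it at $u$ and $v$. Both points then maximize the Hamiltonian $(p+qw)/L(x,w)$. For such pairs, [20, Theorem 1] assumes $L_x(x,u)v\ne L_x(x,v)u$, which is (3).

Next suppose that $f\in C^2(R)$ and $f''<0$ wherever $f'=0$. Then $f$ is either strictly monotone without critical points, or increases up to its only critical point and then decreases. So Theorem 2 contains [20, Theorems 2 and 3], and the additional condition on $g$ in the product case is unnecessary.

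Now let $n\ge2$ and $g(v)=1+(1-|v|^2)^2$, whose minimum points fill a sphere. By Theorem 2, problem (1) is solvable for all data with $L=f+g$ and with $L=fg$, if

$$f=1+\frac1{1+|x|^2}\qquad\text{or}\qquad f=2+\tanh\big((x_1-x_2^2-t^2)^3\big).$$

Neither function is concave in $x$. The second has a hypersurface of degenerate critical points, none of which is a maximum.

Finally, the interval of weights in (W) cannot be reduced to one weight. Let

$$L(t,x,v)=(v^2-1)^2-(x+3tv)^2,\qquad [a,b]=[0,1],\quad A=B=0.$$

This function satisfies (G) and is concave in $(t,x)$, so (4) always holds with $\rho=1/2$. Integration by parts gives

$$J(x)=\int_0^1\big[(\dot x^2-1)^2-9t^2\dot x^2\big]dt+2\int_0^1x^2dt.$$

The expression in brackets is minimal exactly when $\dot x^2=1+9t^2/2$. Zigzags with these slopes can converge uniformly to zero. Hence $x=0$ solves the convexified problem, but (1) has no solution.

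## 3 Reduction to variations of the weights

Assume (G). For $z$ in a bounded set we then have $|\hat v|\le\bar L(z,v)+C$ with some constant $C$.

We use the measurable selection theorem in the following form [15]. The projection onto $[a,b]$ of a Borel subset of $[a,b]\times R^k$ is Lebesgue measurable, and the subset contains the graph of a measurable function defined on that projection. Measurable functions will be changed on null sets so as to be Borel.

The first lemma collects standard facts; compare [11, Chapters VIII and IX].

**Lemma 1** *The space $S$ is complete. It is nonempty if (5) holds and $J$ is finite at some admissible function. For $x\in S$ and $z(t)=(t,x(t))$ there are Borel functions $\lambda_i>0$ and $v_i$, $i=0,\dots,n$, such that almost everywhere*

$$\dot z=\sum_i\lambda_i\hat v_i,\qquad\bar L(z,\dot x)=\sum_i\lambda_iL(z,v_i).\tag{6}$$

*The function $\sum_i\lambda_i|\hat v_i|$ is integrable.*

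*Proof.* Let $(z_m,u_m)\to(z,u)$ and $\bar L(z_m,u_m)\to l<\infty$. Choose combinations $(\lambda_{im},v_{im})$ in (2) whose values tend to $l$. Along a subsequence, $\lambda_{im}\to\lambda_i$, and each $v_{im}$ either converges to some $v_i$ or tends to infinity. In the second case (G) gives $\lambda_{im}|v_{im}|\to0$. Discarding the indices with $\lambda_i=0$, we get $u=\sum\lambda_iv_i$ and $\sum\lambda_iL(z,v_i)\le l$. Thus $\bar L$ is lower semicontinuous, and the infimum in (2) is attained when finite.

By repeating points we can make all the weights positive. Measurable selection then gives (6), and integrability follows from $|\hat v|\le L+C$.

A uniformly bounded sequence on which $\bar J$ is bounded has uniformly integrable derivatives, by (G). Hence a subsequence converges uniformly, with derivatives converging weakly in $L^1$. Along it $\bar J$ is lower semicontinuous, because $\bar L$ is lower semicontinuous, convex in the velocity, and bounded below for bounded $z$ [11, Chapter VIII]. So $S$ is closed in $C([a,b],R^n)$.

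Under (5), the estimate $\|x\|_\infty\le|A|+\|\dot x\|_1$ shows that minimizing sequences are uniformly bounded. The same argument then gives $S\ne\emptyset$. □

Fix $x\in S$ and a representation (6). For almost every $t$, the set $\{v_0(t),\dots,v_n(t)\}$ is a contact set at $z(t)$. A subscript $I$ on a functional will denote its restriction to an interval $I$.

**Lemma 2** *Let $I=[t_1,t_2]\subset[a,b]$, and let $\beta_i$ be measurable functions on $I$ with $|\beta_i|<\lambda_i$ almost everywhere. Put*

$$h(t)=\int_{t_1}^t\sum_i\beta_i\hat v_i\,ds$$

*and suppose that $h(t_2)=0$. Then the curves $z\pm h$ parametrize the graphs of absolutely continuous functions $x^\pm$ on $I$, which agree with $x$ at $t_1$ and $t_2$. The quantity*

$$\Delta=\int_I\sum_i\Big[(\lambda_i+\beta_i)L(z+h,v_i)+(\lambda_i-\beta_i)L(z-h,v_i)-2\lambda_iL(z,v_i)\Big]dt$$

*is nonnegative. If $\Delta=0$, then $\bar J_I(x^+)=\bar J_I(x^-)=\bar J_I(x)$.*

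*Proof.* The first component $\tau^\pm$ of $z\pm h$ is Lipschitz, fixes $t_1$ and $t_2$, and satisfies $\dot\tau^\pm=\sum_i(\lambda_i\pm\beta_i)>0$ almost everywhere. It is therefore an increasing bijection of $I$ with an absolutely continuous inverse. Composing the other components with this inverse defines $x^\pm$.

For almost every $t$, the vector $\dot x^\pm(\tau^\pm(t))$ is the convex combination of the $v_i(t)$ with weights $(\lambda_i\pm\beta_i)/\dot\tau^\pm$. Optimality of $x$, formula (2) and a change of variable give

$$\bar J_I(x)\le\bar J_I(x^\pm)\le\int_I\sum_i(\lambda_i\pm\beta_i)L(z\pm h,v_i)\,dt.$$

Add these inequalities for the two signs and use (6). □

## 4 Proof of Theorem 1

Let $x\in S\setminus S_0$. Then the vectors $v_i(t)$ are not all equal on a set of positive measure. After renumbering, Lusin's theorem gives a compact set $E\subset(a,b)$ with $|E|>0$, on which $v_0\ne v_1$, (6) holds, and all $\lambda_i$, $v_i$ are continuous. Choose a density point $t_0\in E$ at which $x$ is differentiable.

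**Lemma 3** *Condition (T) does not hold on any neighbourhood of $z(t_0)$.*

*Proof.* Suppose that (T) holds on $U\ni z(t_0)$. We first show that the $v_i$ are essentially bounded near $t_0$.

Let $K\subset U$ be a closed ball centred at $z(t_0)$. For $z\in K$ and $|u|\le R$, the subgradients $p$ of $\bar L(z,\cdot)$ at $u$ are uniformly bounded. Every point $v$ with positive weight in an optimal combination (2) satisfies

$$L(z,v)=\bar L(z,u)+p\cdot(v-u).\tag{7}$$

By (G), these points are uniformly bounded. Using the same combination at a second point of $K$, we see that $\bar L$ is Lipschitz on $K\times\{|u|\le R\}$. Equation (7) also shows that nonempty subsets of contact sets at $z$ are contact sets.

Let $\pi$ be the projection onto $K$, and put $\tilde L(z,v)=\bar L(\pi(z),v)$. On a sufficiently short interval $I'$ around $t_0$, the function $x$ minimizes the integral of $\tilde L$ with its own boundary values. Indeed, a competitor of smaller cost has a graph of length at most $\bar J_{I'}(x)+C|I'|$. This graph stays in $K$, contradicting $x\in S$.

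We now use the theorem of Clarke and Vinter [8, Theorem 2.1]. If a Lagrangian is locally Lipschitz, convex in the velocity and uniformly superlinear, then a minimizer is Lipschitz near each point where it is differentiable. Thus $x$ is Lipschitz near $t_0$, and (7) bounds the $v_i$ there.

Put $w_j=\hat v_j(t_0)$ and $\xi_j=\nabla_zL(z(t_0),v_j(t_0))$ for $j=0,1$. By (3), after exchanging the two indices if necessary,

$$\omega=\xi_1\cdot w_0-\xi_0\cdot w_1<0.$$

For a unit vector $c\in R^{n+2}$ define

$$\varphi_0(s)=\sum_{k=1}^{n+2}c_k\sin2\pi ks,\qquad\varphi_1(s)=\sum_{k=1}^{n+2}c_k(1-\cos2\pi ks).$$

On $I=[t_0,t_0+\epsilon]$ put

$$\beta_j(t)=\eta\,1_E(t)\,\varphi_j'\big((t-t_0)/\epsilon\big),\quad j=0,1,$$

and let the other $\beta_i$ vanish. Fix $\eta>0$ so small that $|\beta_j|<\lambda_j$ for all $c$ and $\epsilon$.

The requirement $h(t_0+\epsilon)=0$ consists of $n+1$ homogeneous linear equations in $c$, so it has a unit solution $c=c(\epsilon)$. Since $t_0$ is a density point of $E$,

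$$h(t_0+\epsilon s)=\epsilon\eta\big(\varphi_0(s)w_0+\varphi_1(s)w_1\big)+o(\epsilon),$$

uniformly in $s\in[0,1]$ and $c$. Since the $v_i$ are bounded,

$$L(z\pm h,v_i)=L(z,v_i)\pm\nabla_zL(z,v_i)\cdot h+o(\epsilon)$$

uniformly almost everywhere on $I$. Consequently,

$$\begin{aligned}\Delta&=2\epsilon^2\eta^2\int_0^1(\varphi_0'\xi_0+\varphi_1'\xi_1)\cdot(\varphi_0w_0+\varphi_1w_1)\,ds+o(\epsilon^2)\\&=2\pi\epsilon^2\eta^2\,\omega\sum_kkc_k^2+o(\epsilon^2).\end{aligned}$$

As $\sum_kkc_k^2\ge1$, this is negative for small $\epsilon$, contrary to Lemma 2. □

To use (W) we solve a boundary value problem for an odd differential inclusion.

**Lemma 4** *Let $I=[t_1,t_2]$ and $D=\{h\in R^{1+n}\mid|h|\le r\}$. Let $F,G_1,\dots,G_{n+2}\in L^1(I,R^{1+n})$ satisfy $\int_I(|F|+\sum_j|G_j|)\,dt\le r$. For almost every $t\in I$ and all $h\in D$, let $\Theta(t,h)\subset[-1,1]$ be a nonempty closed interval. Suppose that*

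1. *$\Theta(t,\cdot)$ has a closed graph, and $\Theta(t,-h)=-\Theta(t,h)$;*
2. *$\Theta(\cdot,h)$ has a measurable selection for each $h$.*

*Then there are a unit vector $c\in R^{n+2}$, a measurable function $\theta$ and an absolutely continuous $h:I\to D$ such that*

$$\dot h=\theta F+\sum_jc_jG_j,\quad\theta(t)\in\Theta(t,h(t))\ \text{ a.e.},\qquad h(t_1)=h(t_2)=0.$$

*Proof.* Given $\epsilon>0$, choose finitely many points $y_l\in D$ and a Lipschitz partition of unity $\{\chi_l\}$ on $D$, with $\chi_l(h)=0$ for $|h-y_l|>\epsilon$. Choose measurable selections $s_l(t)\in\Theta(t,y_l)$ and put

$$\vartheta_\epsilon(t,h)=\frac12\sum_l\big(\chi_l(h)-\chi_l(-h)\big)s_l(t).$$

This function is odd and Lipschitz in $h$, uniformly in $t$. Its value is a convex combination of elements of sets $\Theta(t,y)$ with $|y-h|\le\epsilon$. Extend it to all $h$ by radial projection onto $D$.

For each unit vector $c$, the problem

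$$\dot h=\vartheta_\epsilon(t,h)F+\sum_jc_jG_j,\qquad h(t_1)=0,$$

has a unique solution, which stays in $D$. The map $c\mapsto h(t_2)$ is continuous and odd, from the unit sphere of $R^{n+2}$ to $R^{n+1}$. By the Borsuk–Ulam theorem it vanishes at some $c_\epsilon$. Denote the corresponding solution by $h_\epsilon$, and put $\theta_\epsilon(t)=\vartheta_\epsilon(t,h_\epsilon(t))$.

Along a sequence $\epsilon\to0$ we have $c_\epsilon\to c$, $h_\epsilon\to h$ uniformly, and $\theta_\epsilon\to\theta$ weakly* in $L^\infty$. The equation, the boundary conditions and the equality $|c|=1$ pass to the limit. For almost every $t$, all limit points of $\theta_\epsilon(t)$ lie in $\Theta(t,h(t))$, because $\Theta(t,\cdot)$ has a closed graph and convex values. By Fatou's lemma, $\theta(t)$ lies almost everywhere between the least and the greatest of these limit points. Hence $\theta(t)\in\Theta(t,h(t))$. □

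Let $\ell(x)=\int_a^b\sqrt{1+|\dot x|^2}\,dt$ be the length of the graph of $x$.

**Lemma 5** *If (W) holds on a neighbourhood $U$ of $z(t_0)$, then there are $\kappa>0$ and $x_m\in S$ such that $x_m\to x$ uniformly and $\ell(x_m)\ge\ell(x)+\kappa$.*

*Proof.* Choose $r>0$ and a compact interval $I_0\subset[a,b]$, with $t_0$ in its interior, such that $z(t)+D\subset U$ for $t\in I_0$. Here $D$ is the ball of Lemma 4.

*Step 1: the sets $\Theta$.* For $t\in I_0$, $h\in D$ and an integer $k\ge2$, let $\Theta_k(t,h)$ consist of the numbers $\theta$ such that $|\theta|\le1-2/k$ and

$$(1+s)L(z(t)+h,v_i(t))+(1-s)L(z(t)-h,v_i(t))\le2L(z(t),v_i(t))\tag{8}$$

for $i=0,\dots,n$ and $s=\theta\pm1/k$. For such $\theta$, inequality (8) holds whenever $|s-\theta|\le1/k$.

The sets $\Theta_k(t,h)$ are convex, and $\Theta_k(t,-h)=-\Theta_k(t,h)$. The graph of $\Theta_k(t,\cdot)$ is closed, since $L$ is lower semicontinuous and $1\pm s\ge1/k$. For fixed $h$, the graph of $\Theta_k(\cdot,h)$ is Borel.

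Let $T_k$ be the set of $t\in I_0$ such that $\Theta_k(t,h)\ne\emptyset$ for all $h\in D$. By the closed graph property it is enough to test a countable dense set of $h$, so $T_k$ is measurable. Condition (W), with $s=2\rho-1$ and $k\ge2/\delta$, shows that almost every $t\in I_0$ belongs to some $T_k$. Let $k(t)$ be the least such index, and put $\Theta(t,h)=\Theta_{k(t)}(t,h)$. This map has the properties required in Lemma 4.

Replace $E$ by a compact subset of $E\cap I_0$ of positive measure on which $k(t)$ equals a constant $k_0$. Fix $\eta>0$ with $\eta\le\min(\lambda_0,\lambda_1)/k_0$ on $E$, and put $e=\hat v_0-\hat v_1$.

*Step 2: splitting.* Divide $I_0$ into $m$ equal intervals. Let $I$ be one of them with $|E\cap I|>0$, and divide $E\cap I$ into $n+2$ sets $E_j$ of equal measure. For large $m$, Lemma 4 applies on every such $I$ with

$$F=\dot z,\qquad G_j=\eta\,1_{E_j}e.$$

Let $c,\theta,h$ be given by that lemma. Put $\alpha=\eta\sum_jc_j1_{E_j}$ and

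$$\beta_0=\theta\lambda_0+\alpha,\qquad\beta_1=\theta\lambda_1-\alpha,\qquad\beta_i=\theta\lambda_i\quad(i\ge2).$$

Then $\dot h=\theta\dot z+\alpha e=\sum_i\beta_i\hat v_i$ and $|\beta_i/\lambda_i-\theta|\le1/k(t)$. It follows that $|\beta_i|<\lambda_i$, and that the $i$-th inequality (8) holds with $s=\beta_i/\lambda_i$ and $h=h(t)$.

Multiply that inequality by $\lambda_i$, sum over $i$ and integrate. This gives $\Delta\le0$. By Lemma 2, both $x^+$ and $x^-$ have the same cost on $I$ as $x$.

*Step 3: the gain in length.* For $|\theta|\le1$ put

$$N(t,\theta,\alpha)=|(1+\theta)\dot z+\alpha e|+|(1-\theta)\dot z-\alpha e|-2|\dot z|.$$

The triangle inequality gives $N\ge0$. On $E$ the vectors $\dot z$ and $e$ are linearly independent, since $e\ne0$ and their first components are $1$ and $0$. Hence $N>0$ for $t\in E$ and $\alpha\ne0$. By compactness there is $\kappa_0>0$, independent of $m$, such that

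$$N(t,\theta,\alpha)\ge\kappa_0\quad\text{for }t\in E,\quad|\theta|\le1,\quad\eta/\sqrt{n+2}\le|\alpha|\le\eta.$$

At least one coordinate of $c$ satisfies $|c_j|\ge1/\sqrt{n+2}$. Length does not depend on the parametrization, so

$$\ell_I(x^+)+\ell_I(x^-)-2\ell_I(x)=\int_IN(t,\theta(t),\alpha(t))\,dt\ge\frac{\kappa_0|E\cap I|}{n+2}.$$

On each such $I$, replace $x$ by whichever of $x^\pm$ has the longer graph. The resulting function $x_m$ belongs to $S$ and satisfies

$$\ell(x_m)\ge\ell(x)+\frac{\kappa_0|E|}{2(n+2)}.$$

Finally, on each $I$,

$$|x_m-x|\le\ell_I(x_m)+\ell_I(x)\le3\int_I\sum_i\lambda_i|\hat v_i|\,dt.$$

The right-hand side tends to zero uniformly in $I$ as $m\to\infty$. □

We can now finish the proof. By Lemma 3 and assumption 2 of the theorem, (W) holds near $z(t_0)$. Lemma 5 therefore shows that $\ell:S\to R$ is discontinuous at every point of $S\setminus S_0$.

On the other hand, $\ell$ is finite and lower semicontinuous, being the supremum of the lengths of inscribed polygons. Since $S$ is complete, Baire's theorem shows that the continuity points of $\ell$ form a dense $G_\delta$ set. This set lies in $S_0$. The remaining assertions of Theorem 1 follow from Lemma 1. □

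## 5 Proof of Theorems 2 and 3

For a quasiconcave function, a rise in one direction excludes a rise in the opposite direction. We need a quantitative version of this fact.

**Lemma 6** *Let $f$ be quasiconcave and satisfy assumption 2 of Theorem 2. For every $z$ and $r>0$ there is $M>0$ such that*

$$f(z+h)-f(z)\le M\big(f(z)-f(z-h)\big)\tag{9}$$

*whenever $|h|\le r$ and $f(z+h)>f(z)$.*

*Proof.* We may assume that $z$ is not a point of global maximum. The open convex set $\{f>f(z)\}$ does not contain $z$. Hence there is a unit vector $\nu$ such that

$$f(y)\le f(z)\quad\text{if }\nu\cdot(y-z)\le0.\tag{10}$$

Let $f(z+h)>f(z)$. Then $\gamma=\nu\cdot h>0$, and

$$s\mapsto f(z+sh)\ \text{ is nondecreasing on }(-\infty,0].\tag{11}$$

Indeed, for $s<s'\le0$, quasiconcavity gives $f(z+s'h)\ge\min\{f(z+sh),f(z+h)\}$, while (10) gives $f(z+s'h)<f(z+h)$.

*Case (a).* Since $0\notin\partial f(z)$, Clarke's directional derivative at $z$ is negative in some direction. So there are a unit vector $w$ and constants $\mu,r_0>0$ with

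$$f(y+sw)\ge f(y)+\mu s\quad\text{for }|y-z|\le r_0,\quad0\le s\le r_0.$$

Put $\epsilon=\min(1,r_0/r)$. By (11) and (10),

$$f(z-h)\le f(z-\epsilon h)\le f(z-\epsilon h+\epsilon\gamma w)-\mu\epsilon\gamma\le f(z)-\mu\epsilon\gamma.$$

Let $K$ be a Lipschitz constant of $f$ on the closed ball of radius $r$ about $z$. Then (10) also gives

$$f(z+h)-f(z)\le f(z+h)-f(z+h-\gamma\nu)\le K\gamma.$$

Thus (9) holds with $M=K/(\mu\epsilon)$.

*Case (b).* If no $M$ works, the semianalytic set

$$X=\big\{(h,\epsilon)\ \big|\ \epsilon>0,\ f(z+h)>f(z),\ f(z)-f(z-h)<\epsilon\,(f(z+h)-f(z))\big\}$$

has a point $(h_0,0)$ in its closure. By the curve selection lemma [17], there is a real analytic curve $(h(\sigma),\epsilon(\sigma))$, defined near $\sigma=0$, which equals $(h_0,0)$ at $\sigma=0$ and lies in $X$ for $\sigma>0$.

The function $\Phi(\sigma,s)=f(z+sh(\sigma))-f(z)$ is analytic and not identically zero. Hence, for some integer $k\ge0$,

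$$\Phi(\sigma,s)=\sigma^k\big(\varphi(s)+O(\sigma)\big)$$

locally uniformly in $s$, where $\varphi$ is analytic on $R$ and not identically zero.

We have $\varphi(0)=0$, and $\varphi$ is nondecreasing on $[-1,0]$ by (11). It cannot vanish on this whole interval, so $\varphi(-1)<0$. But $-\Phi(\sigma,-1)<\epsilon(\sigma)\Phi(\sigma,1)$ for $\sigma>0$. Dividing by $\sigma^k$ and letting $\sigma\downarrow0$ gives $\varphi(-1)\ge0$, a contradiction. □

*Proof of Theorem 2.* Let $U$ be an open ball of radius $r$, let $z\in U$, and let $V$ be a contact set at $z$. Take $M$ from Lemma 6. Since $V$ is finite, the nonconstant functions $\Lambda(\cdot,v)$, $v\in V$, have a common bi-Lipschitz constant $C\ge1$ on $f(\overline U)$. The constant ones are finite, by the definition of a contact set.

Let $z\pm h\in U$. If neither of the values $f(z\pm h)$ exceeds $f(z)$, then (4) holds for every $\rho$. Otherwise, by the symmetry $(h,\rho)\mapsto(-h,1-\rho)$, we may assume that $f(z+h)>f(z)$. Then (9) gives

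$$0\le L(z+h,v)-L(z,v)\le C^2M\big(L(z,v)-L(z-h,v)\big),\qquad v\in V.$$

So (4) holds for $0<\rho\le1/(1+C^2M)$. This proves (W) with $\delta=1/(1+C^2M)$. □

For the converse we need a segment along which $f$ has a minimum that is not flat.

**Lemma 7** *Let $f:R^n\to R$ be continuous, not quasiconcave, and not constant on any ball. Then there is a segment $[p,q]$ such that the set of minimum points of $f$ on $[p,q]$ contains neither an endpoint nor a nondegenerate segment.*

*Proof.* The set

$$O=\Big\{(p,q)\ \Big|\ \min_{[p,q]}f<\min\{f(p),f(q)\}\Big\}$$

is open and nonempty. If the assertion fails, $O$ is covered by the countably many closed sets

$$\big\{(p,q)\mid f((1-s_1)p+s_1q)=f((1-s_2)p+s_2q)\big\},$$

where $s_1<s_2$ are rational. By Baire's theorem one of them has an interior point. The map

$$(p,q)\mapsto\big((1-s_1)p+s_1q,\ (1-s_2)p+s_2q\big)$$

is a linear isomorphism. Hence $f(y)=f(y')$ for all $(y,y')$ in a product of two balls. So $f$ is constant on a ball, contrary to the hypothesis. □

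*Proof of Theorem 3.* Let $f$ be quasiconcave. Suppose first that it is of class $C^2$ with no degenerate critical points. Its Hessian at a critical point has no positive eigenvalue, since $f$ cannot have a strict local minimum along a line. The point is therefore a strict local maximum, and by quasiconcavity a global one.

Thus $f$, regarded as a function of $(t,x)$, satisfies assumption 2(a) of Theorem 2. If $f$ is analytic, it satisfies 2(b). Both Lagrangians satisfy (G) and (5), and affine functions have finite cost. Theorem 2 gives statements 2 and 3.

A function in either class that is constant on a ball is constant everywhere, hence quasiconcave. It therefore remains to prove the last assertion of the theorem. Let $f$ be as in that assertion, and suppose that it is not quasiconcave.

Take the segment of Lemma 7, a minimum point $x_*$ of $f$ on it, and a unit vector $e$ along it. Choose $r>0$ such that $x_*\pm re$ lie on the segment. Put

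$$d(v)=\min\{|v-e|,|v+e|\},\qquad g(v)=1+d(v)+d(v)^2,\qquad\mu=\min\{1,\inf f\}.$$

Let $\sigma=1$ for the sum and $\sigma=0$ for the product. In both cases

$$L(x,v)\ge f(x)+\sigma+\mu d(v),$$

with equality for $v=\pm e$.

Take $[a,b]=[0,T]$ and $A=B=x_*$. Zigzags with velocities $\pm e$ show that $\inf J\le T(f(x_*)+\sigma)$. Suppose that a solution $x$ exists, and put $Q=\int_0^Td(\dot x)\,dt$. Then

$$\int_0^Tf(x)\,dt+\mu Q\le Tf(x_*).\tag{12}$$

In particular,

$$|x(t)-x_*|\le T+Q\le T\big(1+f(x_*)/\mu\big).$$

Let $K$ be a Lipschitz constant of $f$ on the closed ball of radius $r$ about $x_*$. Fix $T$ so small that $T(1+f(x_*)/\mu)\le r$ and $KT<\mu$.

Write $x(t)=x_*+s(t)e+y(t)$ with $y(t)\perp e$. Since $|\dot y|\le d(\dot x)$, we have $|y|\le Q$. Now (12) yields

$$\int_0^T\big[f(x_*+s(t)e)-f(x_*)\big]dt+(\mu-KT)Q\le0.$$

Both terms are nonnegative. Hence $Q=0$, and $f(x_*+s(t)e)=f(x_*)$ for all $t$. The equality $Q=0$ means that $|\dot s|=1$ almost everywhere, so the range of $s$ is a nondegenerate interval. This contradicts the choice of the segment. Therefore statements 2 and 3 both fail. □
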